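# On the Optimal Size of the Reduction from Matroids to Linear Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharififar, Sadeghi and Aboutorab transferred the constraints of a nine-element matroid, representable only in characteristic three, to an index coding instance with 29 users, where the general reductions need more than 1000. We determine how far such savings can go. An instance *captures* a matroid over a field if it has optimal linear codes over that field and all of them represent the matroid. Over any fixed finite field, we prove that capturing an $n$-element matroid with a vector linear representation takes $2^{n/2+o(n)}$ users in the worst case. The upper bound is a new reduction to symmetric-rate unicast instances. The lower bound follows from a counting theorem: over every fixed finite field, $2^{2^{n-o(n)}}$ matroids on $n$ elements have vector linear representations, whereas at most $2^{n^3/4}$ are known to have scalar ones. Finally, for every prime $p$ we construct a matroid with $O(\log\log p)$ elements that has vector linear representations only in characteristic $p$. For almost all $p$, an instance that merely reproduces this dependence on the characteristic is exponentially larger than the matroid.

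**Index Terms.** Index coding, matroid theory, vector linear codes, multilinear representation, field characteristic.

## I. Introduction

In index coding [2], [3], a server broadcasts to users who each request one message and already know some of the others. Matroids are the main source of instances in which the best linear code depends on the field. This use goes back to the Fano and non-Fano networks of Dougherty, Freiling and Zeger [4].

El Rouayheb, Sprintson and Georghiades [5] gave a general reduction from matroids to groupcast index coding. It introduces users for every basis and every circuit, so an $n$-element matroid can produce $2^{n-o(n)}$ users. The method of [6] then gives a still larger unicast instance with asymmetric rates. In [1], these two steps were replaced by a direct construction, which handles two nine-element matroids with 29 users each. Its extension [7] handles a matroid with $2p+3$ elements using $2p^2+4p+3$ users. These results raise the question of whether every matroid admits a reduction of polynomial size.

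The question is tied to the number of representable matroids. There are $2^{2^{n-o(n)}}$ matroids on $n$ elements [8], and doubly exponentially many satisfy Ingleton's inequality [9]. However, Nelson [10] proved that for $n\ge12$ at most $2^{n^3/4}$ have a scalar representation. Vector representations are strictly more general [11], [12], but we know of no earlier doubly exponential lower bound on the number of matroids having one.

In this paper we prove such a bound, with the best possible leading exponent, and use it to find the optimal size of the reduction.

Our constructions build on several earlier ideas. The underlying family of sets is a constant-weight code of Graham and Sloane [13]. Evaluating an arbitrary table with a constant number of reads of the input is the idea behind Potechin's amortized branching programs [14] and the secret sharing schemes of Applebaum and Arkis [15]. Our commutator form of it resembles the wreath product embedding of [16]. A constant is not enough here, because a matroid element can be read only once. We reduce the cost below one read by an argument inspired by rectangular matrix multiplication [17] and interference alignment [18]. Section VI compresses a classical configuration that forces the characteristic; see [19] for scalar configurations of this kind.

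### A. Summary of Contributions

1. We reduce every loopless $n$-element matroid to a symmetric-rate unicast instance with $O(n2^{n/2})$ users, preserving the field and the block length.
2. For every fixed prime $p$, we construct $2^{2^{n-o(n)}}$ matroids with vector linear representations over $\mathbb F_p$. Consequently, the exponent $n/2$ is optimal, even for matroids representable only in characteristic three.
3. We force characteristic $p$ with $O(\log\log p)$ matroid elements, and deduce an exponential lower bound for reductions that preserve only the set of characteristics.

These results are asymptotic and concern codes that attain the optimal rate at a finite block length. The representations behind the lower bounds have very large block lengths.

**Table I. Organization of the Paper**

| Section | Content |
|---|---|
| II | Index codes, matroids, and the notion of capture |
| III | Theorems 1–3 |
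| IV | The reduction |
| V | The large family of matroids |
| VI | Small matroids for characteristic $p$ |
| Appendices | Proofs of Lemmas 1–6 |

## II. System Model and Background

### A. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $[A,B]=AB-BA$. Logarithms have base two, and $0^0=1$. A *generic* choice over an infinite field avoids the zeros of finitely many nonzero polynomials.

### B. Linear Index Code

An instance with $m$ users is $\mathcal I=\{B_i,\ i\in[m]\}$, where $B_i\subseteq[m]\setminus\{i\}$. User $i$ requests message $i$ and knows all other messages outside $B_i$. All messages have the same length $t$. The broadcast rate $\beta(\mathcal I)$ is the infimum of the number of transmitted symbols divided by $t$, over all codes. A set of users is *independent* if none of them knows the message of another. An independent set of size $R$ gives $\beta(\mathcal I)\ge R$ [3].

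**Definition 1 (Linear Index Code).** A linear code of block length $t$ is a matrix $H=[H^{\{1\}}|\cdots|H^{\{m\}}]$, with $t$ columns per block, for which there are matrices $D_i$ satisfying
$$D_iH^{\{i\}}=I_t,\qquad D_iH^{\{j\}}=0\quad(j\in B_i).$$
Its rate is its number of rows divided by $t$. It is *optimal* if this rate equals $\beta(\mathcal I)$.

### C. Overview of Matroid Theory

Let $\mathcal N$ be a loopless matroid on $[n]$ with rank function $f$. We write $H^N$ for the submatrix formed by the blocks indexed by $N$.

**Definition 2 (Linear Representation).** A matrix $H$ is a $(t)$-linear representation of $\mathcal N$ if $\operatorname{rank}H^N=t f(N)$ for all $N\subseteq[n]$. We call $\mathcal N$ *multilinear* over $\mathbb F_q$ if it has such a representation over $\mathbb F_q$ for some $t$.

By restriction and extension of scalars, multilinearity over a finite field depends only on its characteristic.

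**Definition 3 (Capture).** Instance $\mathcal I$ *captures* $\mathcal N$ over $\mathbb F_q$ if it has an optimal linear code over $\mathbb F_q$, and $H^{[n]}$ represents $\mathcal N$ for every such code $H$. Let $\mu_q(n)$ be the least $m$ such that every loopless $n$-element matroid that is multilinear over $\mathbb F_q$ is captured by an instance with at most $m$ users.

## III. Main Results

**Theorem 1.** For every fixed $q$,
$$2^{n/2-o(n)}\le\mu_q(n)\le O(n2^{n/2}).$$
If $\mathbb F_q$ has characteristic three, the lower bound holds already for matroids that are multilinear only in characteristic three.

**Theorem 2.** Fix a prime $p$, let $n$ be sufficiently large, and put $r=\lfloor n/2\rfloor$. There is a family $\mathcal C$ of $r$-subsets of $[n]$ with
$$|\mathcal C|\ge 2^{\,n-n2^{-\Omega(\sqrt{\log n})}}$$
such that, for every $\mathcal C'\subseteq\mathcal C$,
$$f(N)=\begin{cases}r-1,&N\in\mathcal C',\\ \min\{|N|,r\},&\text{otherwise}\end{cases}\tag{1}$$
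is the rank function of a matroid that is multilinear over $\mathbb F_p$. Hence $2^{2^{n-o(n)}}$ matroids on $[n]$ are multilinear over $\mathbb F_p$.

The leading exponent is best possible, since there are at most $2^{2^n}$ matroids on $[n]$.

**Theorem 3.** For every prime $p$ there is a matroid $\mathcal N_p$ with $24\lceil\log\log p\rceil+28$ elements that is multilinear over $\mathbb F_q$ if and only if $\mathbb F_q$ has characteristic $p$. For all but a vanishing fraction of the primes $p\le X$, every instance that has optimal linear codes in characteristic $p$ and in no other has at least $(1-o(1))\sqrt{\log X}$ users. This number is exponential in the size of $\mathcal N_p$.

Theorems 2 and 3 are proved in Sections V and VI.

*Proof of Theorem 1.* The upper bound follows from Proposition 1 below.

For the lower bound, there are at most $\sum_{k\le m}2^{k(k-1)}\le2^{m^2}$ instances with at most $m$ users. Each captures at most one matroid on $[n]$ over $\mathbb F_q$. Theorem 2 therefore gives $\mu_q(n)^2\ge|\mathcal C|$.

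For the last assertion, take the matroids of Theorem 2 on $n-9$ elements. Form their direct sums with the nine-element ternary matroid of [1, Section IV], which is shown there to be multilinear only in characteristic three. The same count applies. ∎

**Remark 1.** A multilinear matroid gives an ideal secret sharing scheme, with any chosen element as the secret [11]. Choose an element lying in at least a third of the members of $\mathcal C$. Different subfamilies of those members give different authorized sets of size $r-1$. Thus there are $2^{2^{n-o(n)}}$ ideal access structures on $n-1$ parties.

## IV. On the Reduction from Matroid to Index Coding

The reduction tests many circuits with each user. We first describe the constraints that an instance can impose.

**Definition 4 (Pattern).** A pattern on $R$ coordinates is a finite collection of unknown rows and columns, each consisting of $R$ blocks of size $t\times t$. Each has a prescribed *support*, outside which it vanishes, and a *pivot* in its support, where its block is $I_t$. Certain row–column pairs are required to be orthogonal, meaning that their product is zero.

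**Lemma 1.** Every pattern gives an instance with one user per coordinate, row and column, containing an independent set of size $R$. For every field and every $t$, the pattern has a solution if and only if the instance has a linear code of rate $R$ and block length $t$. In every such code, the blocks of the column users are the columns of a solution, up to a common change of basis and invertible right factors.

**Proposition 1.** For every loopless matroid $\mathcal N$ on $[n]$ there is an instance with $O(n2^{n/2})$ users and an independent set of some size $R$, with the following property for all $q$ and $t$. It has a linear code over $\mathbb F_q$ of rate $R$ and block length $t$ if and only if $\mathcal N$ has a $(t)$-linear representation over $\mathbb F_q$. For every such code $H$, the submatrix $H^{[n]}$ represents $\mathcal N$.

*Proof.* Assume that $[r]$ is a basis. For each $j$, choose $\pi_j\in[r]$ such that $([r]\setminus\{\pi_j\})\cup\{j\}$ is a basis. In particular, $\pi_j=j$ for $j\le r$.

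Take a set $A$ of *copies*. Label each $a\in A$ by an element $j(a)$, so that every element lying in a circuit labels $\lceil2^{n/2}/n\rceil$ copies. For $a\in A$ and $1\le k\le\lceil n2^{n/2}\rceil$, choose a circuit $C(a,k)\ni j(a)$. Since an element lies in at most $2^n$ circuits, we can arrange that every pair $(j,C)$ with $j\in C$ occurs as $(j(a),C(a,k))$.

The coordinates are $[r]\cup\{\star\}\cup([n]\times A)$. The pattern is as follows.

| Unknown | Support | Pivot | Orthogonal to |
|---|---|---|---|
| column $h_j$ | $\{j\}$ if $j\le r$, otherwise $[r]$ | $\pi_j$ | |
| column $y_{j,a}$ | $[r]\cup\{(j,a)\}$ | $\pi_j$ | |
| column $w_k$ | $\{\star\}\cup\{(j,a):j\in C(a,k)\}$ | $\star$ | |
| row $u_{j,i}$, $i\in[r]\setminus\{\pi_j\}$ | $\{i,\pi_j\}$ | $i$ | $h_j$ and $y_{j,a}$ for all $a$ |
| row $z_{i,a}$, $i\in[r]$ | $\{i\}\cup([n]\times\{a\})$ | $i$ | $y_{j,a}$ for all $j$, and all $w_k$ |
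| row $v_a$ | $\{\star,(j(a),a)\}$ | $\star$ | all $w_k$ |

Lemma 1 gives an instance with $O(n^2+n|A|+n2^{n/2})=O(n2^{n/2})$ users. We list the users $h_1,\dots,h_n$ first.

Consider a solution.

- The rows $u_{j,i}$ force $y_{j,a}$ to agree with $h_j$ on $[r]$.
- Let $G_{j,a}$ be the block of $y_{j,a}$ at $(j,a)$. Orthogonality to $z_{\pi_j,a}$ shows that $G_{j,a}$ is invertible. The block of $z_{i,a}$ at $(j,a)$ is then $-h_j[i]G_{j,a}^{-1}$.
- Orthogonality of these rows to $w_k$ gives $\sum_{j\in C(a,k)}h_jG_{j,a}^{-1}w_k[(j,a)]=0$.
- The row $v_a$ makes the coefficient of $h_{j(a)}$ in this equation invertible.

Hence, whenever $j$ lies in a circuit $C$, the blocks indexed by $C\setminus\{j\}$ span $h_j$. It follows that every set has the same span as each of its maximal independent subsets. The total rank is $rt$, so the columns of every basis are independent. Therefore $(h_j)$ represents $\mathcal N$.

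Conversely, normalize a representation so that its first $r$ blocks form the identity and $h_j[\pi_j]=I_t$. Put $G_{j,a}=I_t$. In copy $a$ of $w_k$, place the dependency on $C(a,k)$ having coefficient $I_t$ at $j(a)$. Use the block $-h_j[i]$ in $u_{j,i}$ and in $z_{i,a}$, and the block $-I_t$ in $v_a$. All constraints hold. ∎

## V. A Large Family of Multilinear Matroids

Throughout this section, $p$ is fixed, $n$ is large, $r=\lfloor n/2\rfloor$, and $\mathbb F=\overline{\mathbb F}_p$.

We will build a linear system in which every element contributes $t$ equations. Imposing the equations of an $r$-set $S$ produces a $t\times t$ transfer matrix. This matrix must be zero for $S\in\mathcal C'$ and invertible for every other $S$. At most half of the equations will decide membership in $\mathcal C'$, and the rest will test membership in $\mathcal C$.

### A. The Family $\mathcal C$

Choose $e$ with $n\le p^e<pn$, and identify the ground set with a subset of $\mathbb K=\mathbb F_{p^e}$. Let $\mathcal S$ be its collection of $r$-subsets. Put
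$$h=\left\lfloor\sqrt{e/(2\log p)}\right\rfloor,\qquad c=p^{e-h},\qquad P_S(z)=\prod_{i\in S}(1-iz).$$
Let $\mathcal C$ be a largest subfamily of $\mathcal S$ on which $P_S\bmod z^{2c+2}$ is constant. Then
$$|\mathcal C|\ge\binom nr p^{-e(2c+1)}\ge2^{\,n-n2^{-\Omega(\sqrt{\log n})}}.$$
All members of $\mathcal C$ have the same sum, so no two differ by a single exchange. Fix $S_0\in\mathcal C$ and put $Q_S=P_S/P_{S_0}$.

**Definition 5 (Exact and Adjacent Sets).** A set $S\in\mathcal S$ is *exact* if $Q_S\equiv1\pmod{z^{2c}}$. In this case put $x(S)=\mathbf 1_S$. It is *adjacent* if
$$Q_S\equiv\frac{1-az}{1-bz}\pmod{z^{2c}}$$
for some distinct $a,b\in\mathbb K$. These elements are unique, and we put $x(S)=\mathbf 1_S-\mathbf 1_{\{a\}}+\mathbf 1_{\{b\}}\in\mathbb Z^{\mathbb K}$.

In both cases, $y=x(S)-\mathbf 1_{S_0}$ has sum zero and satisfies $\prod_i(1-iz)^{y_i}\equiv1\pmod{z^{2c}}$. Taking the logarithmic derivative gives
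$$\sum_{i\in\mathbb K}y_i\,i^k=0\qquad(0\le k<2c).\tag{2}$$

### B. Realizations and Their Cost

**Definition 6 (Realization).** A matrix-valued function $T$ on $\mathcal S$ has a *realization of weight $w$* if there are matrices $\Phi_i,\Psi_i$ with $w$ rows, and matrices $\Lambda_0,\Lambda_1$, with the following property. For every $S\in\mathcal S$ and every input $u$, the system
$$\Phi_iv=\Psi_iu\qquad(i\in S)$$
has a unique solution $v\in\mathbb F^{rw}$, and $T(S)u=\Lambda_0u+\Lambda_1v$.

Constants have weight zero. Weights add under sums, products and direct sums: concatenate the vectors $v$, and note that the combined system is block triangular.

For a power series $Q=\sum Q_jz^j$ with $Q_0=1$, define
$$\Gamma_k(Q)=(Q_{k+j-l})_{0\le j,l<k}\,(Q_{j-l})_{0\le j,l<k}^{-1},\tag{3}$$
where coefficients with negative index are zero. For $\deg\ell<k$, this matrix maps the first $k$ coefficients of $Q\ell$ to the next $k$.

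**Lemma 2.** Let $\mathcal R$ be $\mathbb F$ or $\mathbb F[\epsilon]/(\epsilon^2)$. Suppose that the elements $\alpha_i\in\mathcal R$ have invertible pairwise differences, and put $\tilde P_S=\prod_{i\in S}(1-\alpha_iz)$. Each of the following functions of $S$ has a realization of weight $\dim_{\mathbb F}\mathcal R$:

1. the linear map $(\tilde P_S\ell\bmod z^k)\mapsto\tilde P_S\ell$, where $\deg\ell<k$;
2. the matrix $\Gamma_k(\tilde P_S/\tilde P_{S_0})$.

On adjacent sets, the membership test will have no rank to spare. Every equation used elsewhere must therefore contribute one unit of rank. The next definition records this requirement.

**Definition 7 (Checked Realization and Cost).** Let $T$ be defined on the exact and adjacent sets. A *checked realization of weight $w$* is a realization of weight $w$ of a function
$$\hat T=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}$$
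on $\mathcal S$, whose *checking block* $T_{22}$ is $w\times w$, such that:

1. on exact sets, $\hat T=\operatorname{diag}(T,0)$;
2. on adjacent sets, $T_{22}$ is invertible and $T_{11}-T_{12}T_{22}^{-1}T_{21}=T$.

A $d\times d$ function $T$ has *cost at most $\kappa$* if some $T\otimes I_k$ has a checked realization of weight at most $\kappa dk$.

**Lemma 3.** Constants have cost zero. Cost bounds add under sums and products. A direct sum of functions of cost at most $\kappa$ has cost at most $\kappa$. The functions $T$ and $T\otimes I_k$ satisfy the same cost bounds.

### C. Functions of Small Cost

For a finite set of variables $X_\gamma$, the *truncated polynomial space* is $\mathbb F[X_\gamma]/(X_\gamma^p)$. On this space, multiplication by $X_\gamma$ and the derivatives $\partial_\gamma$ satisfy $[\partial_\gamma,X_{\gamma'}]=\delta_{\gamma\gamma'}I$.

Put $s=\lfloor e/h\rfloor$ and $\nu=\binom{s}{\lfloor s/2\rfloor}$. The next lemma obtains $\nu$ copies of an arbitrary linear function from summands whose rank is that of two copies.

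**Lemma 4.** For any $d\times d$ matrices $Z_i$, $i\in\mathbb K$, there are a multiple $\tau$ of $d$ and matrices $U_i\in\mathbb F^{\nu\tau\times2\tau}$ and $V_i\in\mathbb F^{2\tau\times\nu\tau}$ such that:

1. for every integer vector $y$ satisfying (2),
$$\sum_i y_iU_iV_i=I_\nu\otimes\Big(\sum_i y_iZ_i\Big)\otimes I_{\tau/d};$$
2. any two of the $\nu$ block rows of $U_i$ form an invertible matrix, as do any two of the $\nu$ block columns of $V_i$.

**Lemma 5.** There is a sequence $\delta_n\to0$ such that every function $S\mapsto\sum_i x_i(S)Z_i$, with square matrices $Z_i$ of any size, has cost at most $\delta_n$.

**Lemma 6.** If $M(x)$ is a square matrix polynomial of degree at most $g$, then $S\mapsto M(x(S))$ has cost at most $g2^g\delta_n$.

We now pass from polynomials of bounded degree to arbitrary functions.

**Proposition 2.** For all sufficiently large $n$, the following holds. For any distinct nonzero $\alpha_i\in\mathbb F$, $i\in\mathbb K$, some function of cost at most $1/8$ equals $\chi(S)I$ on exact sets, where $\chi(S)=\prod_{i\in S}\alpha_i$.

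*Proof.* Let $J$ be the $12\times12$ lower shift matrix, and put
$$L(x)=\prod_i(I-x_i\alpha_iJ),\qquad L'(x)=\prod_i(I-x_i\alpha_i^{-1}J^{T}).$$
Since $J^{12}=0$, both $L(x)$ and $L'(x)^{-1}$ are polynomials of degree at most 11.

Apply Lemma 2 with $k=12$. The first twelve coefficients of $\tilde P_S\ell$ are $L(\mathbf 1_S)\ell$. Its coefficients of degrees $r,\dots,r+11$ are $(-1)^r\chi(S)L'(\mathbf 1_S)\ell$. Hence
$$G(S)=\chi(S)L'(\mathbf 1_S)L(\mathbf 1_S)^{-1}$$
has a realization of weight one.

Consider
$$M(S)=L'(x(S))^{-1}G(S)L(x(S)).$$
On exact sets, $M(S)=\chi(S)I$. On adjacent sets, $M(S)/\chi(S)$ is the product of an upper unitriangular matrix and the lower unitriangular matrix $L(\mathbf 1_S)^{-1}L(x(S))$. Its last row is therefore the last row of the second factor. In particular,
$$M(S)_{12,11}=\chi(S)(\alpha_a-\alpha_b)\ne0.\tag{4}$$

Connect checked realizations of the two outer factors in series with $k$ copies of $G$, for a suitable $k$. As in the proof of Lemma 3, the result satisfies conditions 1 and 2 of Definition 7 for $M\otimes I_k$. Its checking block has some size $w_0$, and its weight is $w_0+k$. By Lemma 6, we may take $w_0\le k/4$ when $n$ is large.

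Move input block 11 and output block 12 into the checking part. Discard input block 12 and output block 11. The checking block now has size $w_0+k$, equal to the weight. On adjacent sets it is invertible, because the Schur complement of the old checking block in it is $M(S)_{12,11}I_k$. On exact sets the whole matrix is $\operatorname{diag}(\chi(S)I_{10k},0)$.

Define the required function on adjacent sets to be the new Schur complement. Its cost is at most $(5k/4)/(10k)=1/8$. ∎

**Proposition 3.** For sufficiently large $n$ and every $\varphi:\mathcal S\to\mathbb F$, some function of cost at most $1/2$ equals $\varphi(S)I$ on exact sets.

*Proof.* Choose $\ell\in\{2,3\}$ different from $p$, and let $\mathcal G=(\mathbb Z/\ell\mathbb Z)^{\mathbb K}$. Identify $S$ with $\mathbf 1_S\in\mathcal G$, and extend $\varphi$ arbitrarily to $\mathcal G$.

On the truncated polynomial space in the variables $X_\gamma$, $\gamma\in\mathcal G$, let $\sigma_\gamma$ translate the indices by $\gamma$. With $\partial=\sum_\gamma\varphi(\gamma)\partial_\gamma$, we have
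$$[\partial,\ \sigma_SX_0\sigma_S^{-1}]=[\partial,X_S]=\varphi(S)I.\tag{5}$$

The order of $\mathcal G$ is prime to $p$, so the operators $\sigma_\gamma$ are simultaneously diagonalizable. Each diagonal entry of $\sigma_S$ has the form $\prod_{i\in S}\omega_i$, where $\omega_i^\ell=1$.

Choose nonzero $\theta_i$ with distinct $\ell$-th powers, and put $\theta(S)=\prod_{i\in S}\theta_i$. For each diagonal entry, the elements $\theta_i\omega_i$ are distinct, and so are their inverses. Proposition 2 and Lemma 3 give functions $Y_\pm$ of cost at most $1/8$ that equal $(\theta(S)\sigma_S)^{\pm1}\otimes I$ on exact sets.

Tensor $\partial$ and $X_0$ with the same identity. The function $[\partial,Y_+X_0Y_-]$ has cost at most $4/8$. By (5), it has the required values. ∎

### D. Proof of Theorem 2

Fix $\mathcal C'\subseteq\mathcal C$. Apply Proposition 3 with $\varphi=0$ on $\mathcal C'$ and $\varphi=1$ elsewhere. We obtain a checked realization $\hat T$ of weight $w\le t/2$, which equals $\operatorname{diag}(\varphi(S)I_t,0)$ on exact sets.

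Let $F(S)=\Gamma_{c+1}(Q_S)$. By Lemma 2, it has weight one, and it vanishes on $\mathcal C$. By (3), its rank equals that of the Hankel matrix $(Q_{1+j+l})_{0\le j,l\le c}$, where $Q=Q_S$. This matrix is nonzero on adjacent sets, since $Q_1=b-a$.

We claim that $\operatorname{rank}F(S)\le1$ implies that $S$ is exact or adjacent.

- Suppose that $Q_1\ne0$. Rank one gives $Q_{1+j+l}Q_1=Q_{1+j}Q_{1+l}$, and hence $Q_{1+j}=Q_1b^j$ with $b=Q_2/Q_1$. Thus $S$ is adjacent, with $a=b-Q_1$.
- Suppose that $Q_1=0$. A first nonzero antidiagonal with at least two entries would force rank at least two. Hence $Q_1=\dots=Q_{2c}=0$, and $S$ is exact.

Now put
$$\Theta(S)=\hat T(S)\oplus\big(F(S)\otimes I_{t-w}\big).$$
This function has a realization of weight exactly $t$, and it vanishes on $\mathcal C'$. For $S\notin\mathcal C'$, its rank is at least $t$:

- if $S$ is exact, the first summand has rank $t$;
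- if $S$ is adjacent, the summands have ranks at least $w$ and $t-w$;
- otherwise, the second summand has rank at least $2(t-w)\ge t$.

Multiply $\Theta$ on both sides by generic constant matrices. We obtain a $t\times t$ function $T$ of weight $t$ that is zero on $\mathcal C'$ and invertible on $\mathcal S\setminus\mathcal C'$.

In its realization, let
$$\mathcal V=\{(u,v):\Lambda_0u+\Lambda_1v=0\}.$$
Since some $T(S)$ is invertible, the defining map is onto $\mathbb F^t$. Thus $\dim\mathcal V=rt$. Define $\phi_i:\mathcal V\to\mathbb F^t$ by $\phi_i(u,v)=\Phi_iv-\Psi_iu$. The common kernel of the maps $\phi_i$, $i\in S$, is isomorphic to $\ker T(S)$.

Let $H^{\{i\}}$ be the transpose of the matrix of $\phi_i$. Then $H^S$ has rank $(r-1)t$ for $S\in\mathcal C'$, and rank $rt$ for every other $r$-set. No two members of $\mathcal C'$ differ by a single exchange. Hence every $(r-1)$-set is contained in an $r$-set outside $\mathcal C'$, and every $(r+1)$-set contains one. This gives (1) for all subsets.

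The entries of $H$ lie in a finite field. Restriction of scalars gives a representation over $\mathbb F_p$. ∎

## VI. The Dependence on Characteristic $p$

Here the aim is to force the characteristic with few elements. The binary method gives a chain
$$1=k_1<\dots<k_{\ell+1}=p,\qquad \ell\le2\log p,$$
in which each term after the first is a sum of two earlier terms, possibly equal. Put $b=\lceil\log\log p\rceil+1$, and choose a surjection $\varphi:\mathbb F_2^b\to\{k_1,\dots,k_\ell\}\subseteq\mathbb F_p^*$.

### A. Matroid Instance $\mathcal N_p$

Let $\Omega$ be the group of maps $\mathbb F_2^b\to\mathbb F_p^*$, and put $t=|\Omega|$. On functions $\psi:\Omega\to\overline{\mathbb F}_p$, define
$$(\zeta_x\psi)(\omega)=\omega(x)\psi(\omega),\qquad(\tau\psi)(\omega)=\psi(\varphi\omega).$$
Translation of $\mathbb F_2^b$ by $x$ induces an involution $\sigma_x$ with $\sigma_x\zeta_0\sigma_x=\zeta_x$. Therefore
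$$\tau\sigma_x\zeta_0\sigma_x\tau^{-1}\sigma_x\zeta_0^{-1}\sigma_x=\varphi(x)I_t.$$

Each $\sigma_x$ is a product of $b$ factors, one for each bit of $x$. After absorbing the constant factors, we obtain invertible matrices $G_{j,0},G_{j,1}$, $j\in[4b]$, such that
$$\Pi(\eta)=G_{1,\eta_1}\cdots G_{4b,\eta_{4b}}$$
equals $\varphi(x)I_t$ when $\eta=(x,x,x,x)$.

Multiply each $G_{j,1}$ by a nonzero scalar $\theta_j$. Require the four scalars associated with each bit to have product one, and otherwise choose them generically. The values just computed are unchanged. Every other $\Pi(\eta)$ becomes an invertible matrix times a nonconstant Laurent monomial in the free scalars.

Take independent block columns $o,u_1,u_2$, each with $t$ columns, and put $u_3=u_1+u_2$. These four elements form the *core*, whose span is $W$.

For each $l\in[3]$, add a *ladder*. Put $v_0=o$ and $v_{4b}=u_l$, take new independent block columns $v_1,\dots,v_{4b-1}$, and add the elements
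$$v_j-v_{j-1}G_{j,\eta}\qquad(j\in[4b],\ \eta\in\{0,1\}).$$
Each ladder uses its own scalars $\theta_j$. There are $24b+4$ elements in total.

**Proposition 4.** These block columns are a $(t)$-linear representation of a matroid $\mathcal N_p$ in characteristic $p$.

*Proof.* It suffices to show that every subset has rank divisible by $t$.

Generically, the two elements at step $j$ together span $\langle v_{j-1},v_j\rangle$. Within a subset of one ladder, a maximal run of occupied steps therefore spans all its vertices $v_j$ if it contains a doubled step. Otherwise its elements are independent. Thus the span of the subset has dimension divisible by $t$, and it meets $W$ in one of
$$0,\quad\langle o\rangle,\quad\langle u_l\rangle,\quad\langle o,u_l\rangle,\quad\langle u_l-o\Pi(\eta)\rangle.$$
The last case arises from a *path*, which has exactly one element at each step.

The ladders are independent modulo $W$. It remains to consider the sum of these intersections and the chosen core elements. If this sum contains $\langle o\rangle$, its dimension is plainly divisible by $t$. Otherwise it is generated by at most one block $u_l-o\Pi_l$ for each $l$, where $\Pi_l=0$ is allowed. Any two such blocks are independent, and three have rank
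$$2t+\operatorname{rank}(\Pi_1+\Pi_2-\Pi_3).\tag{6}$$
If all three matrices are scalar constants, the last rank is $0$ or $t$. Otherwise one contains a nonconstant monomial in its own variables. The determinant is then a nonzero Laurent polynomial, so the rank is generically $t$. ∎

**Proposition 5.** Every linear representation of $\mathcal N_p$ has characteristic $p$.

*Proof.* Consider any representation, and use the same names for its core elements and their span. After rescaling, $u_3=u_1+u_2$.

For each chain term $k<p$, choose $x$ with $\varphi(x)=k$. Let $W_{l,k}$ be the intersection of $W$ with the span of the path $(x,x,x,x)$ in ladder $l$. Put $W_{l,0}=\langle u_l\rangle$.

The rank function shows that the ladders are independent modulo $W$. Choose any core elements and at most one of these paths from each ladder. The sum of the chosen core elements and intersections has dimension equal to the rank of everything chosen, minus the ranks of the paths modulo $W$. In units of the block length, this dimension is determined by the matroid. It therefore agrees with the original construction.

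Consequently, $W_{l,k}=\langle u_l-oA_{l,k}\rangle$ for some matrices $A_{l,k}$, with $A_{l,0}=0$ and $A_{l,1}$ invertible. By (6),
$$A_{1,k}+A_{2,k'}=A_{3,k''}\quad\text{whenever }k+k'\equiv k''\pmod p.$$
Taking $k=0$ or $k'=0$ shows that $A_{l,k}=A_k$ is independent of $l$. Induction along the chain gives $A_k=kA_1$. The last step gives $pA_1=0$, so the characteristic is $p$. ∎

### B. Proof of Theorem 3

Propositions 4 and 5 give the first assertion.

For the second, put $m=\lfloor\sqrt{\log X-2\log\log X}\rfloor$. Each instance singles out at most one characteristic. The instances with at most $m$ users therefore single out at most $2^{m^2}\le X/(\log X)^2$ primes. By the prime number theorem, this is a vanishing fraction of the primes up to $X$.

Finally, $\mathcal N_p$ has $n\le24\log\log X+52$ elements, so $\sqrt{\log X}\ge2^{(n-52)/48}$. ∎

**Remark 2.** The same count, applied to the at most $2^{2^n}$ matroids on $n$ elements, shows that the order $\log\log p$ is optimal for almost all primes. By [10], matroids with scalar representations only in characteristic $p$ need $\Omega((\log p)^{1/3})$ elements for almost all $p$.

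## VII. Conclusion

The general reduction from matroids to index coding can be reduced to essentially the square root of its former worst-case size, and no further. The polynomial-size constructions of [1] and [7] therefore cannot extend to all multilinear matroids. The obstruction is that vector representations are doubly exponentially plentiful over every finite field. An exponential loss remains even when only the set of characteristics must be preserved, although we have not determined the best exponent for that weaker requirement. Our lower bounds leave open the optimal size for matroids that have scalar representations.

## Appendix A: Proof of Lemma 1

Write $P_y,\pi_y$ for the support and pivot of a column $y$, and similarly for a row $z$. Define
$$\begin{aligned}
B_i&=([R]\setminus\{i\})\cup\{y:i\notin P_y\}\cup\{z:i\ne\pi_z\}&&(i\in[R]),\\
B_y&=[R]\setminus\{\pi_y\},\\
B_z&=([R]\setminus P_z)\cup\{y:zy=0\text{ is required}\}.
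\end{aligned}$$
The coordinate users are independent. Let $E_i$ be the block column with $I_t$ at coordinate $i$ and zero elsewhere. A solution gives a code by taking
$$(H^{\{i\}},D_i)=(E_i,E_i^T),\quad(H^{\{y\}},D_y)=(y,E_{\pi_y}^T),\quad(H^{\{z\}},D_z)=(E_{\pi_z},z).$$

Conversely, in a code of rate $R$, the matrix $H^{[R]}$ is invertible. After changing basis, $H^{\{i\}}=E_i$ and $D_i=E_i^T$. Then $H^{\{y\}}$ is supported on $P_y$, and $D_y$ is supported on $\pi_y$. Their product is $I_t$, so the pivot block of $H^{\{y\}}$ is invertible. Similarly, $D_z$ is supported on $P_z$ and has an invertible pivot block. Normalizing the columns on the right and the rows on the left gives a solution. ∎

## Appendix B: Proof of Lemmas 2 and 3

### A. Proof of Lemma 2

A polynomial $g=\sum_{j<r+k}g_jz^j$ has the form $\tilde P_S\ell$, with $\deg\ell<k$, exactly when its reversal is divisible by $\prod_{i\in S}(z-\alpha_i)$. Equivalently,
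$$\sum_jg_j\alpha_i^{r+k-1-j}=0\qquad(i\in S).$$
Take the first $k$ coefficients as input and the remaining $r$ as $v$. The matrix of the system is an invertible Vandermonde matrix over $\mathcal R$. Each element contributes one equation over $\mathcal R$, which proves part 1.

For part 2, multiply the input by $\tilde P_{S_0}$ modulo $z^k$. Multiply the output by $\tilde P_{S_0}^{-1}$, and extract the coefficients of degrees $k,\dots,2k-1$. These operations are independent of $S$. ∎

### B. Proof of Lemma 3

First take copies so that the identity factors agree. Connect the ordinary inputs and outputs in parallel, in series, or in direct sum, keeping all checking inputs and outputs separate.

On exact sets, condition 1 of Definition 7 is preserved. The new checking block is block diagonal or block triangular, with the old checking blocks on its diagonal. Its size is therefore the total weight, and it is invertible on adjacent sets.

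The Schur complement is the ordinary transfer matrix obtained by choosing the checking inputs so that all checking outputs vanish. It is consequently the sum, product or direct sum of the old Schur complements. The assertions about constants and identity factors follow from the definition. ∎

## Appendix C: Proof of Lemmas 4–6

### A. Proof of Lemma 4

Interpolate $Z_i=\sum_{0\le k<p^e}Z^{(k)}i^k$. Divide the $e$ base-$p$ digit positions into $s$ consecutive groups, each of length at least $h$. For $L\subseteq[s]$, let $K_L$ consist of the exponents whose digits vanish outside the groups in $L$. Every exponent is uniquely $k+k'$ with $k\in K_L$ and $k'\in K_{L^c}$.

Let $\tau$ be the dimension of $\mathbb F^d$ tensored with the truncated polynomial space in the variables $X_k$, $0\le k<p^e$. For each of the $\nu$ sets $L$ of size $\lfloor s/2\rfloor$, define
$$A_L(i)=\theta_LI+\sum_{k\in K_L}i^k\,I_d\otimes\partial_k,\qquad
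B_L(i)=I+\sum_{k\in K_L,\ k'\in K_{L^c}}i^{k'}Z^{(k+k')}\otimes X_k.$$
Then $[A_L(i),B_L(i)]=Z_i\otimes I$. Give $U_i$ the block rows $(A_L(i),-B_L(i))$, and give $V_i$ the block columns $\binom{B_L(i)}{A_L(i)}$. The diagonal blocks of $U_iV_i$ are $Z_i\otimes I$.

For $L\ne L'$, the off-diagonal block is $A_LB_{L'}-B_LA_{L'}$. Each of its entries is a linear combination of products $i^ki^{k'}$ in which both exponents vanish on a common digit group. For the first term, use a group in $L'\setminus L$. For the second, use one in $L\setminus L'$.

Raising to a suitable power $p^j$ rotates this group to the most significant positions. Thus $(i^ki^{k'})^{p^j}=i^{\bar k+\bar k'}$ with $\bar k,\bar k'<c$. Since the $y_i$ are integers, (2) gives
$$\Big(\sum_iy_i\,i^ki^{k'}\Big)^{p^j}=\sum_iy_i\,i^{\bar k+\bar k'}=0.$$
This proves part 1.

Each $B_L(i)$ is the identity plus a nilpotent operator. For block rows or columns $L,L'$, the determinant in part 2 is a polynomial in $\theta_L$ with leading coefficient $\pm\det B_{L'}(i)\ne0$. Generic choices of the $\theta_L$ prove part 2. ∎

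### B. Proof of Lemma 5

Partition $\mathbb K$ into $K\le2p^h$ groups $G$, each of size at most $c-1$. Since $s\ge2h\log p-1$ and $\nu\ge2^s/(s+1)$,
$$K/\nu\le4(s+1)p^{-h}\longrightarrow0.$$
We prove the lemma with $\delta_n=4K/(\nu-4K)$, for large $n$. Up to an additive constant, it suffices to realize $Y=\sum_iy_iZ_i$, where $y=x(S)-\mathbf 1_{S_0}$.

*Step 1: One group.* Work over $\mathcal R=\mathbb F[\epsilon]/(\epsilon^2)$. For a group $G$, put $\alpha_i=i+\epsilon$ for $i\in G$ and $\alpha_i=i$ otherwise. Let $Q^G_S=\tilde P_S/\tilde P_{S_0}$. By Lemma 2, $\Gamma_c(Q^G_S)$ has weight two.

Define the column $\rho(\xi)=(\xi^j)_{0\le j<c}$ and the row $\rho'(\xi)=(\xi^{c-1-j})_{0\le j<c}$. For exact or adjacent $S$, put $Q'=\prod_i(1-\alpha_iz)^{y_i}$. Then
$$Q'\equiv1-\epsilon\sum_{i\in G}\frac{y_iz}{1-iz}\pmod{z^{2c}},$$
so (3) gives
$$\Gamma_c(Q')=-\epsilon\sum_{i\in G}y_i\,\rho(i)\rho'(i).\tag{7}$$
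If $S$ is exact, $Q^G_S=Q'$.

If $S$ is adjacent, $Q^G_S=Q'(1-\alpha_az)/(1-\alpha_bz)$. The matrices $\Gamma_c(Q^G_S)$ and $\Gamma_c(Q')$ then agree on the vectors
$$Q'(1-\alpha_az)z^j\bmod z^c\qquad(0\le j<c-1).$$
Together with $z^{c-1}$, these vectors form a basis of $\mathcal R^c$. Hence the difference of the two matrices is a column times a row. Take the row to be the last dual basis functional, and the column to be the image of $z^{c-1}$. Reducing modulo $\epsilon$ gives
$$\Gamma_c(Q^G_S)-\Gamma_c(Q')=\mathbf c_G\mathbf r_G,\qquad
\mathbf c_G\equiv(b-a)\rho(b),\quad\mathbf r_G\equiv\rho'(a).\tag{8}$$

*Step 2: Interpolation.* Take $U_i,V_i$ from Lemma 4. For each $G$, choose matrix polynomials $U_G(\xi),V_G(\xi)$ of degree less than $c$ that agree with $U_i,V_i$ at the points $i\in G$.

Fix disjoint sets $O,O'$ of $2K$ block indices each. We may require that, for every $\xi\in\mathbb K$:

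- the block rows $O$ of the matrices $U_G(\xi)$, placed side by side, form an invertible matrix;
- the block columns $O'$ of the matrices $V_G(\xi)$, stacked vertically, form an invertible matrix.

Indeed, fix $\xi$. For the group containing $\xi$, the prescribed value has full rank on these indices, by Lemma 4. For every other group, the value at $\xi$ is arbitrary, because $|G|+1\le c$. Each determinant is therefore a nonzero polynomial on the affine space of interpolants. A generic choice satisfies all the requirements.

Choose constant matrices $\hat U_G,\hat V_G$ with
$$\hat U_G(\rho(\xi)\otimes I_{2\tau})=U_G(\xi),\qquad(\rho'(\xi)\otimes I_{2\tau})\hat V_G=V_G(\xi),$$
and put
$$\Delta(S)=-\sum_G\hat U_G\big(\Gamma_c(Q^G_S)\otimes I_{2\tau}\big)\hat V_G.$$
This function has weight $4K\tau$ over $\mathbb F$.

*Step 3: The checking block.* By (7) and Lemma 4, on exact sets
$$\Delta(S)=\epsilon\,I_\nu\otimes Y\otimes I_{\tau/d}.$$
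On adjacent sets, (8) adds a term $\mathbf C\mathbf D$ of inner dimension $2K\tau$. Modulo $\epsilon$, the factor $\mathbf C$ consists of the blocks $(a-b)U_G(b)$, and $\mathbf D$ consists of the blocks $V_G(a)$. By Step 2, the row submatrix $\mathbf C_O$ and the column submatrix $\mathbf D_{O'}$ are invertible over $\mathcal R$.

Use $O$ as checking outputs, $O'$ as checking inputs, and the remaining $\nu-4K$ indices as ordinary inputs and outputs. These three index sets are disjoint. Hence the block diagonal term contributes only to the ordinary block.

On adjacent sets, the checking block is the invertible matrix $\mathbf C_O\mathbf D_{O'}$. Taking its Schur complement removes $\mathbf C\mathbf D$ exactly, since
$$\mathbf C\mathbf D_{O'}(\mathbf C_O\mathbf D_{O'})^{-1}\mathbf C_O\mathbf D=\mathbf C\mathbf D.$$
Over $\mathbb F$, the checking block has size $4K\tau$, equal to the weight.

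Finally, restrict the ordinary inputs to $\mathbb F$ and read the coefficient of $\epsilon$ in the ordinary outputs. This is a checked realization of copies of $Y$ of total size $(\nu-4K)\tau$. ∎

### C. Proof of Lemma 6

Introduce an extra coordinate $x_*=1$ and write
$$M(x)=\sum_{i_1,\dots,i_g\in\mathbb K\cup\{*\}}M_{i_1\dots i_g}\,x_{i_1}\cdots x_{i_g}.$$
On a truncated polynomial space in variables $X_{j,i}$, define
$$\tilde M=\sum M_{i_1\dots i_g}\otimes X_{1,i_1}\cdots X_{g,i_g},\qquad
\mathcal D_j(x)=I\otimes\sum_i x_i\partial_{j,i}.$$
Commutation with $\mathcal D_j(x)$ replaces $X_{j,i}$ by $x_i$. Hence
$$[\mathcal D_1(x),[\dots,[\mathcal D_g(x),\tilde M]\dots]]=M(x)\otimes I.$$
The left side expands into $2^g$ products, each having $g$ nonconstant factors. Each such factor has cost at most $\delta_n$ by Lemma 5. Lemma 3 completes the proof. ∎
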